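# The SNGD stepsize without smooth samples: almost sure rates and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SNGD, the stochastic method of Chung, Chung and Hoai, sets its stepsize from difference quotients of sampled gradients. Its known guarantee requires every sample loss to be $L$-smooth and $\mu$-strongly convex, and the tolerance $\eta_0$ to be $O(\mu/L)$. We study how far these conditions can be relaxed.

We allow nonsmooth convex samples on $\mathbb R^d$. Only their mean must be smooth and strongly convex, with condition number $\kappa$. Suppose that, for some $q>1$, the $L^q$ norm of the sampled subgradient is at most proportional to the distance from the solution. For all parameters $\eta_1<\eta_0<2-\sqrt2$, the error is then almost surely at most $k^{-\eta_1/(2\kappa\sqrt d)+o(1)}$. For $d\ge103$ and $\kappa\ge2$ we construct such problems with error at least $k^{-C\eta_0/(\kappa\sqrt d)-o(1)}$, where $C$ is an absolute constant. If the samples have smoothness constants with a finite $p$-th moment, $p>1$, the error is eventually below $\exp(-k^{1-1/p})$, and the exponent $1-1/p$ is optimal.

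Under persistent noise we bound a long-run average of the truncated optimality gap. Two further examples show that SNGD can diverge when $\eta_0>1$, and that it can make no progress for a time exponential in $d$.

## 1 Introduction

Stochastic gradient methods are the main tool for training machine learning models, and their performance depends on the stepsize. Chung, Chung and Hoai [3] proposed SNGD, whose stepsize grows slowly and is cut when two gradients of a sample reveal high curvature. Their guarantee [3, Theorem 5.1] assumes that all samples are uniformly smooth and strongly convex, and it needs a bound on the condition number to set the parameters. Ordinary stochastic gradient descent (SGD) does not need smooth samples. We ask what SNGD achieves without them.

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[f_\xi(x)], \tag{1}$$

where $\xi$ has law $\mathcal D$, each $f_\xi:\mathbb R^d\to\mathbb R$ is convex, and $f_\xi(x)$ is integrable for every $x$. We write $g_\xi(x)$ for a jointly measurable choice of subgradient, $x^*$ for the minimizer, $f^*=f(x^*)$ and $f_\xi^*=\inf f_\xi$. When $f$ is $L$-smooth and $\mu$-strongly convex, we put $\kappa=L/\mu$. The symbols $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on all samples drawn before iteration $k$. Logarithms are natural.

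SNGD iterates

$$x^{k+1}=x^k-\lambda_k g_{\xi^k}(x^k).$$

Over the whole run, its stepsize can grow only by a bounded factor. Hence $\lambda_k$ is governed by the largest curvature ever observed, and without uniform smoothness it may tend to zero. The opposite danger is also present. Curvature is measured on a new sample along the step of the previous one, so a stepsize that is too large may go unnoticed.

We show that in finite dimension neither effect prevents convergence. The table gives the almost sure asymptotic rates for $\eta_0<2-\sqrt2$, under the assumptions of Section 4.1 in the interpolation case.

| Sample losses | Upper bound on the error | Lower bound |
|---|---|---|
| Uniformly smooth | linear rate | no progress for $e^{\Omega(d)}$ iterations is possible |
| $L_\xi$-smooth, $\mathbb E L_\xi^p<\infty$, $p>1$ | $\exp(-k^{1-1/p})$ | the exponent $1-1/p$ is optimal |
| Only convex | $k^{-\eta_1/(2\kappa\sqrt d)+o(1)}$ | $k^{-C\eta_0/(\kappa\sqrt d)-o(1)}$ for $d\ge103$, $\kappa\ge2$ |

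In the last row the exponents agree up to a constant when $\eta_0/\eta_1$ is bounded. Our guarantee is asymptotic, whereas that of [3] is a mean-square bound at finite times. The first row shows that ours has no dimension-free finite-time version.

Section 2 reviews earlier work and Section 3 studies the stepsize. Section 4 proves convergence, and Section 5 proves the lower bounds.

## 2 Related work

The stepsize rule goes back to Liu, Wang and Liu [7] and to Hoai, Vinh and Chung [6]. For $L$-smooth, $\mu$-strongly convex samples, [3, Theorem 5.1] gives linear convergence in mean square to a neighborhood of $x^*$, provided $\eta_0^2/\eta_1\le\mu/(2L)$. That analysis parallels the one of Malitsky and Mishchenko [9, Theorem 3], whose adaptive SGD has the same restrictions. They list the stochastic case among their open directions.

Aujol, Bigot and Castera [1] avoid knowledge of $\mu/L$ by changing the method. They measure curvature on the previous sample and, in the variants with a general convergence guarantee, impose a polynomial decay. They still assume smooth samples. Here SNGD is left unchanged.

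Loizou et al. [8] analyze the stochastic Polyak stepsize, which is proportional to $(f_\xi(x)-f_\xi^*)/\|g_\xi(x)\|^2$. We borrow their use of this ratio and their noise measure $f^*-\mathbb E f_\xi^*$. Our key step is to show that SNGD asymptotically obeys an inequality of Polyak type, although it evaluates no function values. Our moment condition is an $L^q$ form of the classical one in [4].

## 3 Step Size

**Algorithm 1** (SNGD, [3, Algorithm 5]).

*Initialization.* Take $x^0\in\mathbb R^d$, $\lambda_0>0$, $0<\eta_1<\eta_0$, and a positive summable sequence $\{\varepsilon_k\}$. Draw $\xi^0$ and set $x^1=x^0-\lambda_0g_{\xi^0}(x^0)$.

*For* $k=1,2,\dots$:

1. Draw a fresh $\xi^k$. Set $\zeta^k=\xi^k$ (Option I), or draw $\zeta^k$ independently (Option II).
2. Put $L_k=\|g_{\zeta^k}(x^k)-g_{\zeta^k}(x^{k-1})\|/\|x^k-x^{k-1}\|$, with $L_k=0$ if $x^k=x^{k-1}$.
3. If $\lambda_{k-1}L_k>\eta_0$, set $\lambda_k=\eta_1/L_k$. Otherwise set $\lambda_k=(1+\varepsilon_{k-1})\lambda_{k-1}$.
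4. Set $x^{k+1}=x^k-\lambda_kg_{\xi^k}(x^k)$.

We call the first case of step 3 a *reset*. All results below hold for both options. Write

$$\hat\lambda_k=(1+\varepsilon_{k-1})\lambda_{k-1},\qquad \Lambda=\lambda_0\prod_{j\ge0}(1+\varepsilon_j),\qquad S_k=\sum_{j=0}^{k-1}\lambda_j .$$

Both $\hat\lambda_k$ and $S_k$ are known before iteration $k$. The first lemma adapts the bookkeeping in [3, 7].

**Lemma 3.1.** *Let $M_k=\max_{1\le j\le k}L_j$. Then $\lambda_k\le\hat\lambda_k\le\Lambda$ and*

$$\min\Big\{\lambda_0,\frac{\eta_1}{M_k}\Big\}\le\lambda_k\le\frac{\Lambda}{\lambda_0}\,\frac{\eta_0}{M_k}.$$

*If there are infinitely many resets, then $\lambda_k\to0$.*

*Proof.* A reset multiplies the stepsize by less than $\eta_1/\eta_0$. All other iterations together multiply it by at most $\Lambda/\lambda_0$. This gives the first and last claims. The displayed bounds follow from $\lambda_j\ge\min\{\lambda_{j-1},\eta_1/L_j\}$ and $\lambda_jL_j\le(1+\varepsilon_{j-1})\eta_0$. ∎

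The next lemma replaces smoothness of the samples.

**Lemma 3.2.** *If $f$ is $L$-smooth, then $\mathbb E g_\xi(x)=\nabla f(x)$ and*

$$\mathbb E\|g_\xi(x)-g_\xi(y)\|\le\sqrt d\,L\|x-y\|\qquad\text{for all }x,y.$$

*In particular, $\mathbb E_kL_k\le\sqrt d\,L$.*

*Proof.* By monotone convergence, one-sided directional derivatives commute with the expectation. For each coordinate vector $e$, the nonnegative variable $f_\xi'(x;e)+f_\xi'(x;-e)$ therefore has mean zero. So at each fixed $x$, the convex function $f_\xi$ is almost surely differentiable, and $\mathbb Eg_\xi(x)=\nabla f(x)$.

Convolve all functions with a smooth, compactly supported probability density. Let $H_\xi\succeq0$ be the Hessian of the smoothed sample at a given point. A convex function is bounded on a cube in terms of its values at the vertices and the center. Hence Fubini's theorem applies and gives $\mathbb EH_\xi\preceq LI$.

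Since $\|H_\xi u\|^2\le\operatorname{tr}(H_\xi)\,u^TH_\xi u$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|H_\xi u\|\le\big(\mathbb E\operatorname{tr}H_\xi\big)^{1/2}\big(\mathbb E\,u^TH_\xi u\big)^{1/2}\le\sqrt d\,L\|u\|.$$

Integrating along $[x,y]$ proves the claim for the smoothed samples. As the support shrinks to the origin, their gradients converge at every point where $f_\xi$ is differentiable. Fatou's lemma finishes the proof. ∎

**Lemma 3.3.** *If $f$ is $L$-smooth, then almost surely*

$$S_k\ge\frac{\eta_1}{\sqrt d\,L}\log k-O(1).$$

*If also $f_\xi$ is $L_\xi$-smooth with $\mathbb EL_\xi^p<\infty$ for some $p>1$, then $S_k/k^{1-1/p}\to\infty$ almost surely.*

*Proof.* Put $\beta=\sqrt d\,L/\eta_1$. In both cases of step 3,

$$\frac1{\lambda_k}\le\frac{1+\lambda_{k-1}L_k/\eta_1}{\lambda_{k-1}}.$$

By Lemma 3.2, $\mathbb E_k[1/\lambda_k]\le e^{\beta\lambda_{k-1}}/\lambda_{k-1}$. Thus $e^{-\beta S_k}/\lambda_k$ is a nonnegative supermartingale, and its supremum $Y$ is almost surely finite. Consequently

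$$e^{\beta S_{k+1}}\ge e^{\beta S_k}(1+\beta\lambda_k)\ge e^{\beta S_k}+\beta/Y,$$

which gives the first claim.

Under the moment condition, the Borel–Cantelli lemma gives $\max_{j\le k}L_{\zeta^j}=o(k^{1/p})$. Lemma 3.1 then gives $k^{1/p}\lambda_k\to\infty$, and summing proves the second claim. ∎

## 4 Stochastic Method

### 4.1 Assumptions

**Assumption 4.1.** *Each $f_\xi$ is convex. The mean $f$ is $L$-smooth and $\mu$-strongly convex, and $\Delta:=f^*-\mathbb Ef_\xi^*$ is finite.*

**Assumption 4.2.** *There are $q\in(1,2]$, $B>0$ and $s\ge0$ such that, for all $x$,*

$$\big(\mathbb E\|g_\xi(x)\|^q\big)^{1/q}\le B\,V(x),\qquad V(x)=\big(s^2+\|x-x^*\|^2\big)^{1/2}.$$

We call the case $s=0$ *interpolation*. In that case $g_\xi(x^*)=0$ almost surely, so $\Delta=0$.

The problems covered by [3, Theorem 5.1] satisfy both assumptions. With $\sigma_*^2=\mathbb E\|g_\xi(x^*)\|^2<\infty$, one can take $q=2$ and $s=\sigma_*/L$, and one has $\Delta\le\sigma_*^2/(2\mu)$.

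Throughout this section $\eta_0<1$. We put $V_k=V(x^k)$ and

$$\rho=1-\eta_0,\qquad \theta=\frac{1-\rho^2}{\rho}=\frac{\eta_0(2-\eta_0)}{1-\eta_0}.$$

Note that $\theta<2$ exactly when $\eta_0<2-\sqrt2$.

### 4.2 Proof of Convergence

The law $\mathcal D$ may have no atoms, so samples need never repeat. In finite dimension, however, several consecutive samples imitate a single one with probability bounded away from zero. This is enough to expose a stepsize that is too large.

**Lemma 4.1.** *Let $\theta'>\theta$, $K\ge1$ and $a\in(0,1)$. There is $\pi_0>0$, depending only on $\theta',K,a,\eta_0,d$, with the following property. Suppose that $V_k>0$ and that*

$$A=\Big\{\omega:\ \frac{V_k}{K}\le\|g_\omega(x^k)\|\le KV_k,\quad \hat\lambda_k\|g_\omega(x^k)\|^2>\theta'\big(f_\omega(x^k)-f_\omega^*\big)\Big\}$$

*satisfies $\mathcal D(A)\ge a$. Then $\mathbb P_k(\text{some iteration }j\ge k\text{ is a reset})\ge\pi_0$.*

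*Proof.* Choose an integer $m\ge1$ and $\nu\in(0,1)$ with $(1-\nu)^3(1-\rho^{2m})\theta'\ge\theta$. Put

$$\tau=\frac{\nu(1-\nu)\rho^m}{2mK}.$$

Partition the ball of radius $2^mK$ about the origin into finitely many Borel cells of diameter at most $\tau$. Let $J$ be their number, and dilate the partition by $V_k$. Set $a_j=a/(2J)^j$ and $A_0=A$.

*A nested choice of samples.* We proceed in stages $j=0,\dots,m$. At stage $j$ we have a set $A_j$ with $\mathcal D(A_j)\ge a_j$, determined before iteration $k+j$. Let $\Phi_j$ be the set of values of $\zeta^{k+j}$ that would cause a reset.

If $\mathcal D(\Phi_j)\ge a_j/2$, we stop. A reset then occurs with conditional probability at least $a_m/2$.

Otherwise, if $j<m$, sort the samples $\omega\in A_j\setminus\Phi_j$ by the cell containing $g_\omega(x^{k+j})$. Let $A_{j+1}$ be the first class of largest mass, so that $\mathcal D(A_{j+1})\ge a_{j+1}$. We pass to the next stage if both $\xi^{k+j}$ and $\zeta^{k+j}$ lie in $A_{j+1}$. This has conditional probability at least $a_m^2$, and in that case iteration $k+j$ is not a reset.

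Write $u_j=g_{\xi^{k+j}}(x^{k+j})$ and $w_j=g_\omega(x^{k+j})$. Since $x^{k+j}-x^{k+j+1}=\lambda_{k+j}u_j$, every $\omega\in A_{j+1}\setminus\Phi_{j+1}$ satisfies

$$\|w_j-u_j\|\le\tau V_k,\qquad \|w_{j+1}-w_j\|\le\eta_0\|u_j\|. \tag{2}$$

By induction, $\|g_\omega(x^{k+j})\|\le2^jKV_k$ on $A_j\setminus\Phi_j$. So the vectors being sorted do lie in the partitioned ball.

*The process stops by stage $m$.* Suppose that we reach stage $m$ and that some $\omega$ lies in $A_m\setminus\Phi_m$. Then (2) holds for all $j<m$. It gives $\|u_0\|\ge\|w_0\|-\tau V_k$, and $\|u_{j+1}\|\ge\rho\|u_j\|-2\tau V_k$ for $j<m-1$. Since $\|w_0\|\ge V_k/K$, the choice of $\tau$ yields

$$\|u_j\|\ge(1-\nu)\rho^j\|w_0\|,\qquad \tau V_k\le\nu\rho\|u_j\|\qquad(j<m).$$

By (2) again,

$$\langle w_{j+1},u_j\rangle\ge\rho\|u_j\|^2-\tau V_k\|u_j\|\ge(1-\nu)\rho\|u_j\|^2.$$

No reset has occurred, so $\lambda_{k+j}\ge\hat\lambda_k$ for $j<m$. Convexity of $f_\omega$ now gives

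$$f_\omega(x^k)-f_\omega^*\ge\sum_{j<m}\lambda_{k+j}\langle w_{j+1},u_j\rangle\ge\frac{(1-\nu)^3(1-\rho^{2m})}{\theta}\,\hat\lambda_k\|w_0\|^2\ge\frac{\hat\lambda_k\|w_0\|^2}{\theta'}.$$

This contradicts $\omega\in A$. Hence $A_m\subset\Phi_m$, and we stop at stage $m$ at the latest. Backward induction over the stages proves the lemma with $\pi_0=a_m^{2m+1}/2$. ∎

**Lemma 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let $\gamma>0$. Let $D_k$ be the event that iteration $k$ is a reset or that*

$$\hat\lambda_k\|g_{\xi^k}(x^k)\|^2>(\theta+\gamma)\big(f_{\xi^k}(x^k)-f_{\xi^k}^*\big)+\gamma V_k^2. \tag{3}$$

*Then $\mathbb P_k(D_k)\to0$ almost surely.*

*Proof.* If $V_k=0$, then (3) has conditional probability zero. Otherwise (3) implies

$$\|g_{\xi^k}(x^k)\|>V_k\sqrt{\gamma/\hat\lambda_k}. \tag{4}$$

We consider two cases.

- *There are infinitely many resets.* Then $\lambda_k\to0$. Markov's inequality, Lemma 3.2 and (4) give
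$$\mathbb P_k(D_k)\le\sqrt d\,L\lambda_{k-1}/\eta_0+B\sqrt{\hat\lambda_k/\gamma}\to0.$$

- *There are finitely many resets.* Let $R_n$ be the event that some iteration $j\ge n$ is a reset. For fixed $n$, Lévy's upward theorem [10, §14.2] gives $\mathbb P_k(R_n)\to\mathbf 1_{R_n}$. Since $R_k\subset R_n$ for $k\ge n$, we get $\mathbb P_k(R_k)\to0$ almost surely in the present case.

  Take an integer $K\ge\max\{1,\sqrt{\Lambda/\gamma}\}$ and $\theta'=\theta+\gamma$. By Lemma 4.1, the mass of the corresponding set $A$ tends to zero. By (4), a sample satisfying (3) either lies in $A$ or has subgradient norm above $KV_k$. The latter has probability at most $B/K$. Now let $K\to\infty$. ∎

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\eta_0<2-\sqrt2$. For any choice of the remaining parameters, the following hold almost surely.*

*(a) Under interpolation,*

$$\limsup_{k\to\infty}\frac{\log\|x^k-x^*\|}{S_k}\le-\frac\mu2 .$$

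*(b) In general, for every $M>0$,*

$$\limsup_{k\to\infty}\frac1{S_k}\sum_{j=1}^k\lambda_{j-1}\min\{f(x^j)-f^*,M\}\le\frac{\theta}{2-\theta}\,\Delta .$$

*Proof.* Translate so that $x^*=0$, and put $F=f-f^*$. If $V_k=0$, the method stays at $x^*$ almost surely, and we set $Z_k=0$. Otherwise put

$$Z_k=\frac{V_{k+1}}{V_k}-1,\qquad g=g_{\xi^k}(x^k),\qquad G_k=\frac{\|g\|}{V_k}.$$

Since $V$ is 1-Lipschitz, $|Z_k|\le\hat\lambda_kG_k$. We also have $Z_k\le(V_{k+1}^2-V_k^2)/(2V_k^2)$. Outside $D_k$, the latter bound gives $Z_k\le\hat\lambda_kQ_k$, where

$$Q_k=\frac{-2\langle g,x^k\rangle+(\theta+\gamma)\big(f_{\xi^k}(x^k)-f^*_{\xi^k}\big)}{2V_k^2}+\frac\gamma2 .$$

Because $Q_k\ge-G_k$, in all cases

$$Z_k\le\hat\lambda_k\big(Q_k+2G_k\mathbf 1_{D_k}\big).$$

Hölder's inequality and Lemma 4.2 give $\mathbb E_k[G_k\mathbf 1_{D_k}]\le B\,\mathbb P_k(D_k)^{1-1/q}\to0$. To bound $\mathbb E_kQ_k$, we use

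$$\langle\nabla f(x),x\rangle\ge F(x)+\tfrac\mu2\|x\|^2,\qquad \mathbb E[f_\xi(x)-f_\xi^*]=F(x)+\Delta .$$

The ratio $(F+\Delta)/V^2$ is bounded, and $\hat\lambda_k/\lambda_{k-1}\to1$. Letting $\gamma\to0$ along a sequence, we obtain almost surely

$$\mathbb E_kZ_k\le\lambda_{k-1}\big(\Psi(x^k)+o(1)\big),\qquad \Psi(x)=\frac{\theta\Delta-(2-\theta)F(x)-\mu\|x\|^2}{2V(x)^2}.$$

Chow's theorem [5, Theorem 2.17] states that, for $1\le q\le2$, a series of martingale differences converges almost surely on the event that their conditional $q$-th moments are summable. It applies to $(Z_k-\mathbb E_kZ_k)/S_k$, because $\mathbb E_k|Z_k|^q\le B^q\hat\lambda_k^q$ and

$$\sum_k\frac{\lambda_{k-1}^q}{S_k^q}\le\Lambda^{q-1}\sum_k\frac{S_k-S_{k-1}}{S_k^q}<\infty .$$

By Lemma 3.3, $S_k\to\infty$. Kronecker's lemma therefore gives $\sum_{j\le k}(Z_j-\mathbb E_jZ_j)=o(S_k)$. Using $\log(1+Z_j)\le Z_j$, on paths where $V_k$ never vanishes we get

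$$\log V_{k+1}\le\sum_{j=1}^k\lambda_{j-1}\Psi(x^j)+o(S_k). \tag{5}$$

For $s=0$ we have $\Psi\le-\mu/2$. Since $S_{k+1}/S_k\to1$, this proves (a).

For (b), Assumption 4.2 remains true when $s$ is increased, so take $s>0$ large. The left side of (5) is then at least $\log s$, and hence

$$\limsup_k\frac1{S_k}\sum_{j=1}^k\lambda_{j-1}\frac{s^2F(x^j)}{V_j^2}\le\frac{\theta\Delta}{2-\theta}.$$

From $\|x\|^2\le2F/\mu$ we get

$$\frac{s^2F}{V^2}\ge\frac{\min\{F,M\}}{1+2M/(\mu s^2)}.$$

Letting $s\to\infty$ through the integers proves (b). ∎

For small $\eta_0$, the bound in (b) is approximately $\eta_0\Delta$. It involves no smoothness constant.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1(a), the following hold almost surely.*

1. $\displaystyle\limsup_k\frac{\log\|x^k-x^*\|}{\log k}\le-\frac{\eta_1}{2\kappa\sqrt d}$.
2. *If $f_\xi$ is $L_\xi$-smooth with $\mathbb EL_\xi^p<\infty$ for some $p>1$, then $\log\|x^k-x^*\|/k^{1-1/p}\to-\infty$.*
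3. *If $L_\xi$ is bounded, then $x^k\to x^*$ linearly.*

*Proof.* Combine Theorem 4.1(a) with Lemma 3.3 for the first two claims, and with Lemma 3.1 for the third. ∎

## 5 Lower Bounds

In each example the parameters $\lambda_0,\eta_0,\eta_1,\{\varepsilon_k\}$ are fixed first, and $x^*=0$. Multiplying all samples by a constant leaves $\kappa$ unchanged. It has the same effect on the iterates as multiplying $\lambda_0$ by that constant. We may therefore normalize $\lambda_0$ freely.

### 5.1 Nonsmooth Samples

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\eta_0<2-\sqrt2$, $d\ge103$ and $\kappa\ge2$. There is a problem satisfying Assumptions 4.1 and 4.2 with $s=0$ and $q=2$, whose mean is a quadratic with condition number $\kappa$, such that for every $x^0$ outside a hyperplane,*

$$\liminf_{k\to\infty}\frac{\log\|x^k-x^*\|}{\log k}\ge-\frac{C\eta_0}{\kappa\sqrt d}\qquad\text{almost surely.}$$

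By contrast, SGD with the constant stepsize $\mu/B^2$ contracts $\mathbb E\|x^k-x^*\|^2$ on this problem by the factor $1-\mu^2/B^2$ at every step.

The construction mixes two kinds of samples. *Drivers* keep changing the direction of the iterate. *Probes* have closely spaced kinks, and crossing one halves the stepsize. The jump at a kink lies mostly along one random coordinate, so it contributes little curvature to the mean.

*Proof.* **Step 1: the problem.** Put $n=d-3\ge100$ and $\delta=\eta_0/\sqrt n<0.06$. Write $x=(t,v,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^n$. For a constant $K\ge1$ chosen below, let

$$N(x)=\big(t^2/K+\|v\|^2+\|z\|^2\big)^{1/2}.$$

Away from the origin, $\|\nabla N\|\le1$ and $\|\nabla^2N\|\le1/N$.

Draw $j\in\{1,2\}$, $\sigma\in\{\pm1\}$, $i\in\{1,\dots,n\}$ and $U\in[0,1]$ uniformly and independently. With probability $1/2$ the sample is the driver

$$f_\xi=\tfrac1{200}(N+\sigma v_j)^2.$$

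Otherwise it is the probe

$$f_\xi=\tfrac12\Big(\max_{a\in\Gamma}h_a\Big)^2,\qquad h_a=N\cos a+\ell\sin a,$$

where $\ell=v_j+\sigma\sqrt n\,z_i$ and $\Gamma=\delta(\mathbb Z+U)\cap[-\pi/2,\pi/2]$.

For $x\ne0$, write $(N,\ell)=R(\cos\phi,\sin\phi)$ with $|\phi|<\pi/2$. Then $h_a=R\cos(a-\phi)$. Since $|\ell|\le\sqrt{n+1}\,N$,

$$\pi/2-|\phi|\ge\cos\phi\ge(n+2)^{-1/2}>\delta/2. \tag{6}$$

So the point of $\delta(\mathbb Z+U)$ nearest to $\phi$ lies in $\Gamma$ and attains the maximum, which is positive. Both kinds of samples are therefore squares of nonnegative convex functions, and are convex.

For a probe we use the subgradient $G_a=h_a\nabla h_a$ at a maximizing $a$, and zero at the origin. We have $\|\nabla h_a\|\le\sqrt{n+2}$ and $|h_a|\le\sqrt{n+2}\,N$. Hence each $G_a$ is $2(n+2)$-Lipschitz. All samples satisfy $\|g_\xi(x)\|\le(n+2)\|x\|$, which gives Assumption 4.2.

For the maximizing $a$, the difference $a-\phi$ is uniform on $[-\delta/2,\delta/2]$. Thus $c_0=\mathbb E\cos^2(a-\phi)\in[0.99,1]$ does not depend on $x$, and

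$$f=\tfrac1{400}\big(N^2+\tfrac12\|v\|^2\big)+\tfrac{c_0}4\big(N^2+\tfrac12\|v\|^2+\|z\|^2\big).$$

This quadratic has $L\le2$ and condition number $K(2c_0+0.01)/(c_0+0.01)$. Choose $K\in[\kappa/2,\kappa]$ to make the latter equal to $\kappa$. By scaling, we may assume that $\Lambda$ is as small as needed below, in terms of $n$ and $\eta_0$.

**Step 2: the slow coordinate.** The $t$-component of every sampled subgradient is $bt/K$ for some $b\in[0,2]$. This is clear for drivers. For probes it follows from (6), since

$$0\le h_a\cos a\le R(\cos\phi+\delta/2)\le2N.$$

Assume that the first coordinate $t^0$ of $x^0$ is nonzero. For $\Lambda\le1/4$ we obtain

$$\|x^k\|\ge|t^0|\,e^{-4S_k/K}>0. \tag{7}$$

**Step 3: the stepsize is halved often.** We show that, for an absolute constant $c_1>0$,

$$\mathbb P_k(\lambda_{k+1}\le\lambda_k/2)\ge c_1\lambda_{k-1}/\delta. \tag{8}$$

At $x=x^k$, choose $j$ with $v_j^2\le N^2/2$ and $\sigma$ with $\sigma v_j\ge0$. The sample $\xi^k$ is the corresponding driver with probability $1/8$. By Lemma 3.2, iteration $k$ is a reset with probability at most $2\sqrt d\,\Lambda/\eta_0\le1/16$. So with probability at least $1/16$ we have $\lambda_k=\hat\lambda_k$ and

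$$x^{k+1}=x^+:=x-\hat\lambda_ku,\qquad u=\tfrac1{100}(N+|v_j|)(\nabla N+\sigma e_j).$$

Here $e_j$ is the unit vector of the coordinate $v_j$, and $0<\|u\|\le N/25$.

Put $c=|v_j|/N$. The derivative of $\sigma v_j/N$ in the direction $u$ is

$$\frac{1+c}{100}\big(1-c^2+c(1-\|\nabla N\|^2)\big)\ge\frac1{200}.$$

Its second derivative in that direction is bounded by an absolute constant on $[x,x^+]$. For small $\Lambda$, the ratio $v_j/N$ therefore changes by at least $\hat\lambda_k/400$.

Now consider the next test sample $\zeta^{k+1}$. At least three quarters of the indices $i$ satisfy $\sqrt n|z_i|\le2N$. For each $i$, the two possible linear forms $\ell$ average to $v_j$. Hence, with probability at least $\frac14\cdot\frac34\cdot\frac12$, the test sample is a probe with these two properties:

- $|\ell|\le3N$ at $x$;
- $\ell/N$ changes by at least $\hat\lambda_k/400$ between $x$ and $x^+$.

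The change in $\ell/N$ is also $O(\sqrt n\,\Lambda)$, hence at most $\delta/2$. Since $\phi=\arctan(\ell/N)$ and $\arctan'\ge1/17$ on $[-4,4]$, we get

$$\hat\lambda_k/6800\le|\phi(x^+)-\phi(x)|\le\delta/2.$$

None of these conditions involves the offset $U$ of the probe. With probability $|\phi(x^+)-\phi(x)|/\delta$ over $U$, a midpoint of adjacent grid points lies strictly between the two angles. The maximizers $a$ at $x$ and $a^+$ at $x^+$ are then these two grid points.

Put $\psi=a+a^+-\phi(x)$, so that $|\psi-\phi(x)|\le\delta$. The product-to-sum formulas give

$$G_{a^+}(x)-G_a(x)=R\sin(a^+-a)\,(\cos\psi\,\nabla\ell-\sin\psi\,\nabla N).$$

We have $\cos\psi\ge10^{-1/2}-\delta>1/4$. The norm of this vector is therefore at least

$$N\sin\delta\,(\sqrt n/4-1)\ge0.14\,\eta_0N\ge3\eta_0\|u\|.$$

On the other hand, $\|G_{a^+}(x^+)-G_{a^+}(x)\|\le2(n+2)\Lambda\|u\|\le\eta_0\|u\|$ for small $\Lambda$. Hence $\lambda_kL_{k+1}\ge2\eta_0$. Iteration $k+1$ is a reset with $\lambda_{k+1}\le\lambda_k/2$, which proves (8).

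**Step 4: conclusion.** Lévy's extension of the Borel–Cantelli lemma [10, §12.15] states that the number of adapted events that occur is asymptotic to the sum of their conditional probabilities whenever that sum diverges. Apply it to (8), separately for even and odd $k$. Almost surely, at least $c_1S_k/(2\delta)-O(1)$ halvings occur up to iteration $k+1$.

Thus $\lambda_{k+1}=O(e^{-\beta S_k})$ with $\beta=c_1\log2/(2\delta)$. Since $S_{k+2}\le S_k+2\Lambda$,

$$e^{\beta S_{k+2}}-e^{\beta S_{k+1}}\le\beta\lambda_{k+1}e^{\beta S_{k+2}}=O(1).$$

Therefore $S_k\le\beta^{-1}\log k+O(1)$. Substitute this into (7), and use $\delta=\eta_0/\sqrt{d-3}$ and $K\ge\kappa/2$. ∎

### 5.2 Heavy-Tailed Smoothness

**Theorem 5.2.** *Let $\eta_0<2-\sqrt2$ and $\alpha>1$. On $\mathbb R$, let $f_\xi(x)=\xi x^2/2$, where $\mathbb P(\xi>t)=t^{-\alpha}$ for $t\ge1$. If $x^0\ne0$, then almost surely*

$$|x^k|=\exp\big(-k^{1-1/\alpha+o(1)}\big).$$

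*Consequently, the exponent $1-1/p$ in Corollary 4.1 cannot be increased for any $p>1$.*

*Proof.* Here $L_\xi=\xi$, and $\mathbb E\xi^p<\infty$ for all $p<\alpha$. Corollary 4.1 gives the upper bound on $|x^k|$.

For the lower bound, note that $x^{k+1}=(1-\lambda_k\xi^k)x^k$. In Option II, $\lambda_k$ is independent of $\xi^k$. In Option I, $\lambda_k\xi^k$ equals either $\eta_1<1$ or $\hat\lambda_k\xi^k$, and $\hat\lambda_k$ is independent of $\xi^k$. The variable $\log\xi$ has a bounded density. So almost surely no factor vanishes, and

$$\mathbb P\big(|1-\lambda_k\xi^k|<k^{-2}\big)=O(k^{-2}).$$

By the Borel–Cantelli lemma, eventually $|1-\lambda_k\xi^k|\ge k^{-2}$. Considering $\lambda_k\xi^k\le1/2$ and $\lambda_k\xi^k>1/2$ separately gives

$$\log|1-\lambda_k\xi^k|\ge-4\lambda_k\xi^k\log k .$$

Consecutive iterates are distinct, so $L_k=\zeta^k$. For large $k$,

$$\mathbb P\big(M_k<k^{1/\alpha}/\log k\big)\le e^{-(\log k)^\alpha},$$

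and these probabilities are summable. Lemma 3.1 gives $\lambda_k=O(k^{-1/\alpha}\log k)$ almost surely.

The strong law of large numbers and summation by parts give $\sum_{j\le k}j^{-1/\alpha}\xi^j=O(k^{1-1/\alpha})$. Hence

$$\log|x^k|\ge-O\big(k^{1-1/\alpha}\log^2k\big).$$

For the last claim, let $\alpha$ decrease to $p$. ∎

### 5.3 Waiting Time

**Proposition 5.1.** *Let $\eta_0<1$ and $d\ge2$. There is an interpolating problem whose samples are all $\mu$-strongly convex and $L$-smooth, with $L/\mu\le2+128/\eta_1^2$, and a point $x^0\ne x^*$ such that for every $T\ge1$,*

$$\mathbb P\Big(\min_{k\le T}\|x^k-x^*\|\ge\|x^0-x^*\|\Big)\ge1-6Te^{-\eta_1^2d/512}.$$

*Proof.* Normalize $\lambda_0=\eta_1$, put $r=\eta_1/2$, and take $\|x^0\|=r$. Let $\xi$ be uniform on the unit sphere, and define

$$f_\xi(x)=\tfrac14\|x\|^2+\chi(P_\xi(x)),\qquad P_\xi(x)=\tfrac14\|x\|^2+\langle\xi,x\rangle,$$

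where $\chi(0)=0$ and $\chi'(y)=\min\{1,\max\{0,8y/r^2\}\}$.

Each sample is $\frac12$-strongly convex and has zero gradient at the origin. Since $\|\nabla P_\xi\|^2=P_\xi+1$, it is $(1+16/r^2)$-smooth. If

$$\|x\|\ge r\qquad\text{and}\qquad|\langle\xi,x\rangle|\le r\|x\|/8, \tag{9}$$

then $P_\xi(x)\ge r^2/8$, so $\nabla f_\xi(x)=x+\xi$.

For a fixed unit vector $u$, we have $\mathbb P(\langle\xi,u\rangle\ge\tau)\le e^{-d\tau^2/2}$ [2, Lemma 2.2]. Apply this with $\tau=r/8$, conditionally on the past. With the stated probability, the second inequality in (9) holds for all the pairs $(\xi^k,x^k)$, $(\zeta^k,x^k)$ and $(\zeta^k,x^{k-1})$ that arise for $k<T$.

On this event we argue by induction. If all iterates up to $x^k$ have norm at least $r$, then $L_1,\dots,L_k\le1$, and so $\lambda_k\ge\eta_1$. The component of $x^{k+1}=(1-\lambda_k)x^k-\lambda_k\xi^k$ orthogonal to $x^k$ then has norm at least $\eta_1\sqrt{1-r^2/64}\ge r$. ∎

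### 5.4 Large Tolerance

**Proposition 5.2.** *If $\eta_0>1$, there is an interpolating problem on $\mathbb R$ with two smooth samples, satisfying Assumptions 4.1 and 4.2, on which $|x^k|\to\infty$ almost surely for every $x^0\ne0$.*

*Proof.* Take $f_\pm(x)=\frac c2\max\{\pm x,0\}^2$ with equal probabilities, so that $f=cx^2/4$. Choose $c$ such that $2<c\Lambda\le1+\eta_0$ and $c\lambda_0\prod_{j<k}(1+\varepsilon_j)\ne1$ for all $k\ge0$.

Each iteration either leaves $x^k$ unchanged or multiplies it by $1-c\lambda_k$. For either test sample,

$$\lambda_kL_{k+1}\le\max\{1,c\lambda_k-1\}\le\eta_0 .$$

So there are no resets, no multiplier vanishes, and $|1-c\lambda_k|\to c\Lambda-1>1$. Almost surely the iterate moves infinitely often. ∎

## 6 Conclusion

Under interpolation and a moment condition, SNGD converges almost surely for every $\eta_0<2-\sqrt2$, provided the samples are convex and their mean is smooth and strongly convex. Smoothness of the samples affects the speed. A $p$-th moment of the smoothness constants gives the optimal stretched-exponential exponent $1-1/p$. Without sample smoothness, the worst-case rate is polynomial, with exponent of order $1/(\kappa\sqrt d)$ for fixed parameters, $d\ge103$ and $\kappa\ge2$.

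The critical tolerance for this class of problems lies in $[2-\sqrt2,1]$, and we have not determined it. The momentum variants in [3] are not covered here.

## Reference

[1] J.-F. Aujol, J. Bigot and C. Castera. "Stochastic Adaptive Gradient Descent Without Descent". 2025. arXiv:2509.14969.

[2] K. Ball. "An Elementary Introduction to Modern Convex Geometry". In: *Flavors of Geometry*. Cambridge University Press, 1997.

[3] N. P. H. Chung, H. V. Chung and P. T. Hoai. "Novel stepsize for some accelerated and stochastic optimization methods". Preprint.

[4] E. G. Gladyshev. "On stochastic approximation". In: *Theory of Probability and Its Applications* 10 (1965).

[5] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[6] P. T. Hoai, N. T. Vinh and N. P. H. Chung. "A novel stepsize for gradient descent method". In: *Operations Research Letters* 53 (2024).

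[7] H. Liu, T. Wang and Z. Liu. "Some modified fast iterative shrinkage thresholding algorithms with a new adaptive non-monotone stepsize strategy for nonsmooth and convex minimization problems". In: *Computational Optimization and Applications* 83 (2022), pp. 651–691.

[8] N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. "Stochastic Polyak Step-size for SGD: An Adaptive Learning Rate for Fast Convergence". In: *AISTATS*, 2021.

[9] Y. Malitsky and K. Mishchenko. "Adaptive Gradient Descent without Descent". In: *ICML*, 2020, pp. 6702–6712. arXiv:1910.09529.

[10] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
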